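\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Phib}{\boldsymbol{\Phi}}
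\newcommand{\zetab}{\boldsymbol{\zeta}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}

\title{\LARGE \bf Training Is as Hard as a Gradient: Quadratic Lower Bounds for Kernel Risk Minimization on Every Smoothed Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel approximation makes the Newton step cheap for risk minimization in a reproducing kernel Hilbert space (RKHS), but each exact gradient still costs $n^2$ operations on $n$ samples. Known lower bounds use adversarial data, so they leave room for faster solvers on natural data. We rule this out in two steps. First, for every bounded kernel and every fixed point set, a subquadratic high-accuracy solver for kernel ridge or logistic regression yields subquadratic multiplication of the gram matrix by arbitrary vectors. The solver only has to work on randomly drawn noisy labels, at one ordinary level of regularization. Second, we take any data set of moderate radius in dimension at least $(\log n)^{1+\theta}$ and perturb it by Gaussian noise that is polynomially small in the dimension. Under the Strong Exponential Time Hypothesis, no subquadratic algorithm trains a Gaussian kernel machine on the result to every inverse-polynomial accuracy, even with success probability $1\%$. For the logistic loss we require fitted log-odds of order at most $\log n$. The exponent two and the dimension threshold are both sharp.
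\end{abstract}

\section{Introduction}
A kernel machine is trained on samples $\{(\xb_i,y_i)\}_{i=1}^n$, $\xb_i\in\R^d$, by solving
\begin{equation}\label{eq:risk}
\min_{\wb\in\R^n}\Big\{F(\wb)\triangleq\frac1n\sum_{i=1}^n\ell\big(y_i,[\Kb\wb]_i\big)+\frac\lambda2\wb^\top\Kb\wb\Big\},
\end{equation}
where $\ell$ is a convex loss and $\Kb$ is the gram matrix. Second-order methods are attractive here because they reach high accuracy in few iterations. Their traditional drawback, the cubic cost of the Newton system, has been greatly reduced by randomized approximation of the Hessian.

\subsection{The Cost of the Gradient in RKHS}
Chang and Shahrampour \cite{rfn} study composite kernels, for which $\Kb=\Kb_1+\mu\Ib$. Their Random-Feature based Newton method (RFN) replaces $\Kb_1$ in the Hessian by $m$ random features and finds the Newton direction in time $O(m^2n+m^3)$. This count leaves out the gradient, which requires products with $\Kb_1$ and so costs order $n^2$. In their experiments the gradient is approximated as well, and the training error then saturates above the optimum.

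One may hope that a better method would avoid both the quadratic cost and the saturation. On adversarial data this is impossible under standard hypotheses \cite{bis}. However, the authors of \cite{bis} point out that their results say nothing about well-behaved instances. Data in learning are sampled, noisy and regularized. A solver is also free to reach the minimizer without computing any gradient. This leads to the following question.

\begin{problem}\label{P1}
Is there a high-dimensional noisy data distribution on which \eqref{eq:risk} can be solved to high accuracy in substantially less time than the $n^2$ needed for one gradient?
\end{problem}

\subsection{Our Contributions}
We answer Problem \ref{P1} in the negative.
\begin{itemize}
\item We prove unconditionally that training is as hard as multiplying by $\Kb_1$ \emph{on each individual point set} (Theorem \ref{T:reduction}). The solver is called only on the given inputs, the given regularization, and labels that follow the given noise model. Random features give a converse, so the two tasks are subquadratic on exactly the same point sets when $\mu+\lambda n\ge n^{1/3+\theta}$ (Corollary \ref{C:equiv}). This range contains the regime $\mu=n^p$, $p>1/2$, of \cite{rfn}.
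\item We prove that \emph{every} smoothed data set of moderate radius is hard (Theorem \ref{T:main}). The designer of the solver may choose the base points and the target function. After a small perturbation, subquadratic training to inverse-polynomial accuracy would refute the Strong Exponential Time Hypothesis (SETH). Standard Gaussian inputs, Gaussian mixtures and noisy manifolds are special cases. If the noise carries a constant fraction of the energy, the result extends to Laplace and Mat\'ern kernels (Corollary \ref{C:radial}).
\item We show that the exponent two is attained, and that the condition on the dimension cannot be relaxed (Section \ref{sec:sharp}).
\end{itemize}
The lower bound is conditional, and it concerns accuracy $n^{-C}$ for a constant $C$ that we do not optimize. This is the regime of linearly and superlinearly convergent methods. It does not exclude faster algorithms at the coarser accuracy that suffices for generalization. All proofs are in the Appendix (Section \ref{sec:appendix}).

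\subsection{Related Literature}
\noindent\textbf{-- Kernel Approximation in Optimization:}
Random features \cite{rr} serve as preconditioners in \cite{acw} and as Hessian approximations in \cite{rfn}. Zhang et al.\ \cite{drp} recover exact solutions by iterating a randomly projected dual problem. These methods use exact products with the gram matrix. Subquadratic methods such as \cite{rudi,mbr} aim at statistical accuracy. Our two upper bounds adapt known ideas and are included to show sharpness.

\noindent\textbf{-- Worst-Case Lower Bounds:}
The closest work is that of Backurs, Indyk and Schmidt \cite{bis}. They prove quadratic SETH lower bounds for kernel support vector machines and kernel ridge regression. They use adversarial Boolean inputs, a vanishing bandwidth and accuracy $\exp(-\omega(\log^2n))$, and their regression instance has $\lambda=0$. Worst-case hardness of kernel sums and of attention is developed in \cite{acss,aa,as,ssx,hav}. Alman et al.\ \cite{acss} also relate products to Laplacian systems on kernel graphs, for solvers that accept arbitrary right-hand sides. The query lower bounds of \cite{cms} use specially built gram matrices. Each of these works exhibits some hard data. We show that all smoothed data are hard, and we do not control the labels.

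\noindent\textbf{-- Worst-Case to Average-Case Reductions:}
Extrapolation along a random line goes back to Lipton \cite{lipton}. It was used with Gaussian inputs in \cite{boson} and in fine-grained complexity in \cite{brsv}. Our regression argument is a form of linear self-correction \cite{blr}. Planting a small instance in a larger random one to tolerate a low success probability is known as hardness self-amplification \cite{hs}. The noise model is that of Spielman and Teng \cite{st}, except that our base instance may be the most favorable one.

Two further ideas are needed here. We hide a real vector in binary labels without changing their distribution, at the price of a sparse error that can be multiplied directly. We also couple each data point to its nominal law separately. A point can then move by a distance that depends on $d$ but not on $n$, which keeps the required accuracy polynomial.

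\section{From Risk Minimization to Kernel Products}\label{sec:alg}
\subsection{Notation}
Vectors and matrices are in boldface, $\norm{\cdot}$ is the Euclidean or spectral norm, and $\norm{\vb}_{\Mb}^2\triangleq\vb^\top\Mb\vb$. The constants $A\ge1$ and $\theta\in(0,1)$ are fixed throughout. Other parameters are efficiently computable functions of $n$, and $n$ is sufficiently large. Algorithms may be randomized. We describe them in exact arithmetic. No step magnifies rounding errors by more than $\exp(n^{o(1)})$, so numbers of $n^{o(1)}$ bits suffice, and solvers read and write numbers of this length.

\subsection{Background on Fine-Grained Hypotheses}
The Orthogonal Vectors problem (OV) asks whether two sets of $n_0$ Boolean vectors contain an orthogonal pair with one vector from each set. We use SETH \cite{ip}, for randomized algorithms, only through the following consequence \cite{williams}. For every $\eta>0$ there is $c$ such that OV in dimension $c\log_2n_0$ has no $O(n_0^{2-\eta})$ time algorithm.

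The Max-3-SAT hypothesis (see \cite{lvw}) states that for no $\eta>0$ can Max-3-SAT on $v$ variables be solved in time $O(2^{(1-\eta)v})$.

\subsection{Composite Kernels and Noisy Labels}
Let $k_1$ be a positive semi-definite kernel with $k_1(\xb,\xb)\le1$ that can be evaluated in time $n^{o(1)}$. Let $\Kb_1$ be its gram matrix on $\Xb=(\xb_1,\ldots,\xb_n)$, and let $\Kb=\Kb_1+\mu\Ib$. We allow $0\le\mu\le n^A$ and $n^{-A}\le\lambda\le n^A$, so ordinary kernels ($\mu=0$) are included. The total regularization is
$$\gamma\triangleq\mu+\lambda n.$$

\begin{assumption}\label{A1}(Noisy Labels)
Given $\Xb$, the labels are independent with a known mean vector $\hb$. For some $\rho\in[n^{-o(1)},1]$, one of the following holds.
\begin{itemize}
\item[(R)] $\ell(y,u)=\frac12(y-u)^2$, $y_i\sim\mathcal N(h_i,\rho^2)$, $|h_i|\le n^A$, and $\gamma\ge n^{-o(1)}$.
\item[(C)] $\ell(y,u)=\log(1+e^{-yu})$, $y_i\in\{\pm1\}$, $|h_i|\le1-\rho$, and $\gamma\ge n^{\theta}$.
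\end{itemize}
\end{assumption}
Labels with this law are called \emph{nominal}. Setting (R) includes Gaussian process regression with constant noise variance. Both settings include the usual choice $\lambda=n^{-1/2}$.

Let $\wb^*$ be the unique solution of
\begin{equation}\label{eq:opt}
\lambda n\,w_i=-\ell'(y_i,[\Kb\wb]_i),\qquad i=1,\ldots,n.
\end{equation}
It minimizes $F$, and it is the only minimizer when $\Kb$ is nonsingular. A \emph{solver} is any algorithm that maps $(\Xb,\yb)$ to a vector $\widehat\wb$. A run is \emph{$\epsilon$-successful} if $\norm{\widehat\wb-\wb^*}\le\epsilon$ and, in setting (C), the instance satisfies
\begin{equation}\label{eq:unsat}
\norm{\Kb_1\wb^*}_\infty\le L\triangleq A\log n.
\end{equation}

\begin{remark}\label{R:unsat}
Condition \eqref{eq:unsat} says that the fitted probabilities are not superpolynomially close to $0$ or $1$. It holds with probability $1-o(1)$ in a well-specified logistic model of bounded RKHS norm with $\mu=0$ and $\lambda\ge n^{-1/2}$. The same is true for uniformly random labels with $\gamma\ge n^{1/2+\theta}$. We make no claim about instances that violate it.
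\end{remark}

Equation \eqref{eq:opt} can be written as $\gamma w_i=G(y_i,[\Kb_1\wb]_i)$. In (R) we have $G(y,f)=y-f$. In (C) we have $G(y,f)=y\,\psi(yf)$, where $\psi=\psi(t)$ solves
\begin{equation}\label{eq:psi}
\alpha\psi=\frac1{1+e^{t+(1-\alpha)\psi}},\qquad\alpha\triangleq\frac{\lambda n}{\gamma}.
\end{equation}
Inverting $G$ reads off $\Kb_1\wb^*$ from $\wb^*$. A solver therefore supplies one product, for a vector that we did not choose. Our task is to express a given vector through such outputs.

\subsection{Algorithm: Kernel Products from a Solver}
Fix a constant $0<\delta\le\min\{\theta,1/8\}$, and set $p\triangleq n^{-\delta/4}$ and $M\triangleq\lceil n^\delta\rceil$. The constant $C_1$ below comes from Lemma \ref{L:response}.

\noindent\textbf{-- Trials:} A \emph{trial} on $\yb$ runs the solver and sets $\cb=\gamma\widehat\wb$. In (C), each $c_i$ is then projected onto the interval $G(y_i,[-L,L])$. The trial defines $\ub$ by $G(y_i,u_i/\gamma)=c_i$. Row $i$ is \emph{wrong} if $|u_i-[\Kb_1\cb]_i|>n^{C_1}\epsilon$. The trial tests $\lceil n^{3/4}\log^2n\rceil$ random rows directly, and it \emph{passes} if none of them is wrong.

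A \emph{round} takes a residual $\rb\neq0$. It proposes an index set $\Ic$ and a linear combination $\zb$ of vectors $\cb$ from passing trials.

\noindent\textbf{-- Rounds in (R):} Put $\kappa\triangleq1+2\max\{1,\gamma^{-1}\log^2n\}/p$. The set $\Ic$ contains each index independently with probability $p$, and it is drawn once for all rounds. Draw nominal $\yb$ and independent $t_1,t_2$ uniform on $[0,\rho/n]$. Run trials on $\yb+t_j\rb/\norm{\rb}$ for $j=1,2$. If both pass and $|t_1-t_2|\ge\rho/n^2$, propose
$$\zb=\norm{\rb}\,(\cb_1-\cb_2)/(t_1-t_2).$$

\noindent\textbf{-- Rounds in (C):} Put $V\triangleq\max\{1,\psi(-L)\}$ and $\kappa\triangleq8V$. By scaling, assume $\norm{\rb}=\sqrt n$. Draw fresh independent $\xi_i\sim\mathrm{Bernoulli}(p)$, and define
\begin{equation}\label{eq:tilt}
\begin{split}
b_i&=\rho\sqrt p\;r_i\,(p-\xi_i)\,\mathbf 1\{|r_i|\le p^{-1/2}\},\\
\Ic&=\{i:\ \xi_i=1\text{ or }|r_i|>p^{-1/2}\}.
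\end{split}
\end{equation}
Run $M$ trials on independent labels of mean $\hb+\bb$, and $M$ trials on independent labels of mean $\hb$. If both batches contain passing trials, let $\cb^+$ and $\cb^0$ be the averages of $\cb$ over them, and propose
$$\zb=(\cb^+-\cb^0)/(\rho Vp^{3/2}).$$
The $b_i$ are independent and centered, with $|b_i|\le\rho$. Hence each single label vector is \emph{exactly nominal}, although the first batch as a whole is biased toward $\rb$ outside $\Ic$.

\begin{algorithm}[tb]
\caption{Kernel Product from a Solver}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Points $\Xb$, vector $\vb$, accuracy $\epsilon$, a solver.
\STATE Set $\rb=\vb$ and $\sv=\widehat\ub=0$. In (R), draw $\Ic$ and move the entries of $\rb$ indexed by $\Ic$ into $\sv$.
\FOR{at most $\kappa\log(1/\epsilon)\log n$ rounds, while $\norm{\rb}>\epsilon\norm{\vb}$}
\STATE Run a round. If it proposes $\Ic$ and $\zb=\sum_k\beta_k\cb_k$, let $\rb'$ be $\rb-\zb$ with the entries in $\Ic$ set to zero.
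\STATE If $|\Ic|\le3pn$ and $\norm{\rb'}\le(1-\frac1{2\kappa})\norm{\rb}$, \emph{accept}: add $\rb-\zb-\rb'$ to $\sv$, add $\sum_k\beta_k\ub_k$ to $\widehat\ub$, and set $\rb=\rb'$.
\ENDFOR
\STATE {\bfseries Output:} $\widehat\ub+\Kb_1\sv$ if $\norm{\rb}\le\epsilon\norm{\vb}$, and $\bot$ otherwise. In (R), also output $\bot$ if $|\Ic|>3pn$.
\end{algorithmic}
\end{algorithm}

\subsection{Comparison of Time Complexity}
Table \ref{table} specializes our results to the Gaussian kernel with $\xb_i\sim\mathcal N(0,\Ib/d)$. It reports the whole cost of training, gradients included.

\begin{table}[h]
\caption{Time to reach inverse-polynomial accuracy on Gaussian inputs, for $\gamma\ge n^{1/3}$. The quadratic lower bound assumes SETH, and \eqref{eq:unsat} in setting (C).}\label{table}
\centering
\begin{tabular}{||c c c||}
\hline
Dimension & Upper bound & Lower bound\\
\hline\hline
$d\le(\log n)^{1+o(1)}$ & $n^{1+o(1)}$ & $n$\\
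$(\log n)^{1+\theta}\le d\le n^{o(1)}$ & $n^{2+o(1)}$ & $n^{2-o(1)}$\\
\hline
\end{tabular}
\end{table}

\section{Theoretical Results}\label{sec:theory}
\subsection{Training Is as Hard as a Kernel Product}
In this subsection $\Xb$ is an arbitrary fixed point set and $\pi_0>0$ is an arbitrary constant. We assume $\exp(-n^{o(1)})\le\epsilon\le n^{-C_0}$, where $C_0$ is a sufficiently large constant depending only on $A$. Let $\Pi(\Xb)$ be the probability, over nominal labels and the solver's coins, that a run is $\epsilon$-successful.

\begin{lemma}\label{L:round}(Contraction)
Let Assumption \ref{A1} hold and let $\Pi(\Xb)\ge\pi_0$. Outside an event of probability $n^{-\omega(1)}$ concerning the initial set $\Ic$ in (R), each round is accepted with probability at least $\pi_0^2/8$, conditionally on the past.
\end{lemma}

\begin{theorem}\label{T:reduction}(Products from Training)
Let Assumption \ref{A1} hold, and let the solver run in time $T$. Then Algorithm \ref{alg} runs in time
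$$n^{\delta+o(1)}\,T+n^{2-\delta/4+o(1)}.$$
For every $\Xb$ there is a set $\Ec(\Xb)$ of at most $2n^{3/4}$ rows such that the following hold for every $\vb\in\R^n$.
\begin{enumerate}
\item For each $i\notin\Ec(\Xb)$, with probability at least $1-n^{-1/4}$, the output is $\bot$ or its $i$-th entry is within $n^{C_0}\epsilon\norm{\vb}$ of $[\Kb_1\vb]_i$.
\item If $\Pi(\Xb)\ge\pi_0$, the output is $\bot$ with probability $n^{-\omega(1)}$.
\item If $\Pi(\Xb)\ge1-n^{-1/2}$, then $\Ec(\Xb)$ is empty.
\end{enumerate}
\end{theorem}

A random-feature Newton method on the dual problem gives the converse. Say that $k_1$ has \emph{bounded random features} if $k_1(\xb,\xb')=\E[\phi(\xb,\omega)\phi(\xb',\omega)]$ with $|\phi|\le\sqrt2$, where $\omega$ can be sampled and $\phi$ evaluated in time $n^{o(1)}$. The Gaussian kernel is an example \cite{rr}.

\begin{proposition}\label{P:upper}(Training from Products)
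Let Assumption \ref{A1} hold, and let $k_1$ have bounded random features. With probability at least $1-1/n$, one can compute $\wb^*$ to accuracy $\epsilon$ using $O(\log(n/\epsilon))$ products with $\Kb_1$ and additional time $n^{1+o(1)}(1+n/\gamma)^{3/2}$. The products only need accuracy $\epsilon n^{-O(1)}$.
\end{proposition}

Call a task \emph{subquadratic} if there is $\eta>0$ such that, for every $C$, it can be done to accuracy $n^{-C}$ in time $O(n^{2-\eta})$ with failure probability at most $n^{-1/2}$.

\begin{corollary}\label{C:equiv}(Equivalence)
Under the assumptions of Proposition \ref{P:upper}, let $\gamma\ge n^{1/3+\theta}$. On any sequence of point sets, training on nominal labels is subquadratic if and only if multiplying $\Kb_1$ by arbitrary unit vectors is subquadratic.
\end{corollary}

\subsection{Quadratic Lower Bound on Every Smoothed Data Set}
\begin{assumption}\label{A2}(Smoothed Inputs)
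The dimension satisfies $(\log n)^{1+\theta}\le d\le n^{o(1)}$. The inputs are $\xb_i=\ab_i+\sigma\gb_i$ with independent $\gb_i\sim\mathcal N(0,\Ib)$, where
$$\norm{\ab_i}^2\le A\log n,\qquad e^{-n^{o(1)}}\le\sigma^2\le\frac{A\log n}{d}.$$
The base points $\ab_i$ come from any procedure, possibly random but independent of the $\gb_i$, that runs in time $n^{1+o(1)}$. The label means $\hb$ are any function of the base points and $\Xb$ that is computable in time $n^{1+o(1)}$.
\end{assumption}
Some bound on the radius is necessary. If all squared distances are $\omega(\log n)$, the Gaussian gram matrix equals $\Ib$ to every polynomial accuracy.

\begin{theorem}\label{T:main}(No Easy Smoothed Data)
Let $k_1(\xb,\xb')=\exp(-\norm{\xb-\xb'}^2/2)$, let Assumptions \ref{A1}--\ref{A2} hold, and put
\begin{equation}\label{eq:eps}
\epsilon=(\sigma/d)^{C\log n/\log d}.
\end{equation}
\begin{enumerate}
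\item Assume SETH. For every $\eta>0$ there is $C=C(\eta,\theta,A)$ such that, for every constant $\pi_0>0$, no solver with running time $O(n^{2-\eta})$ is $\epsilon$-successful with probability at least $\pi_0$ for all large $n$.
\item Assume instead the Max-3-SAT hypothesis. Then the same holds with one constant $C=C(\theta,A)$ for all $\eta>0$.
\end{enumerate}
The probability is over the inputs, the labels and the solver's coins. The solver may be given the base points and $\hb$. If $\sigma\ge d^{-A}$, then $\epsilon\ge n^{-C(A+1)}$ is inverse-polynomial.
\end{theorem}

\begin{corollary}\label{C:radial}(Other Radial Kernels)
Let
$$k_1(\xb,\xb')=\int e^{-\tau\norm{\xb-\xb'}^2/2}\,d\varpi(\tau)$$
for a fixed probability measure $\varpi$ on $(0,\infty)$. This includes the Laplace, Mat\'ern and rational quadratic kernels. Suppose in addition that $\sigma\ge d^{-A}$ and $\norm{\ab_i}^2\le A\sigma^2d$. Then part 1 of Theorem \ref{T:main} holds, with $C$ also depending on $\varpi$.
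\end{corollary}

\noindent\textbf{Discussion on the saturation of RFN:}
If $\mu\ge n^{-A}$, then $F$ is $\lambda\mu$-strongly convex. Theorem \ref{T:main} then also applies to the objective gap $F(\widehat\wb)-F(\wb^*)$, with a larger $C$. So an error floor like the one reported in \cite{rfn} is unavoidable in subquadratic time, whatever approximation is used. Moreover, $\log(1/\epsilon)=n^{o(1)}$ throughout Assumption \ref{A2}. Running time $n^{2-\eta}\,\mathrm{polylog}(1/\epsilon)$ is therefore impossible even for noise as small as $\exp(-n^{o(1)})$.

\subsection{Sharpness}\label{sec:sharp}
For $\gamma\ge n^{1/3}$, Proposition \ref{P:upper} with direct products takes time $n^{2+o(1)}$, which matches Theorem \ref{T:main}. The dimension threshold is matched by the standard Taylor expansion method (cf.\ \cite{gs,acss,aa}).

\begin{proposition}\label{P:low}(Low Dimension)
Let $k_1$ be Gaussian and let Assumption \ref{A1} hold. If $d\le(\log n)^{1+o(1)}$ and $\norm{\xb_i}^2\le(\log n)^{1-\theta}$, then for every $C$ one can compute $\wb^*$ to accuracy $n^{-C}$ in time $n^{1+o(1)}$, with probability at least $1-1/n$.
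\end{proposition}

\section{Conclusion}
We showed that the gradient is the true bottleneck of high-accuracy risk minimization in RKHS. On each point set, a solver for noisy labels can be made to multiply by the gram matrix. On each smoothed high-dimensional point set of moderate radius, this takes quadratic time under SETH. Three questions remain open: the smallest accuracy exponent $C$ at which the bound holds, the logistic case with $\gamma=O(1)$, and nonsmooth losses such as the hinge loss.

\section{Appendix}\label{sec:appendix}
We use the matrix Bernstein inequality \cite{tropp} in the following form.

\begin{lemma}\label{L:bern}(Matrix Concentration)
Let $\Yb_k$ be independent centered symmetric $n\times n$ matrices with $\norm{\Yb_k}\le b$ and $\norm{\sum_k\E\Yb_k^2}\le b$. Then for $0<t\le1$,
$$\Pr\Big(\big\lVert\textstyle\sum_k\Yb_k\big\rVert\ge t\Big)\le2n\,e^{-t^2/(3b)}.$$
\end{lemma}

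\begin{lemma}\label{L:response}(Response Function)
The function $\psi$ is positive, decreasing and $1$-Lipschitz, with $\psi(0)\ge1/4$ and $V=O(\log n)$. In both settings there is $C_1=C_1(A)$ such that a trial whose run is $\epsilon$-successful has no wrong row.
\end{lemma}
\begin{proof}
By \eqref{eq:psi}, $t=\log\frac{1-\alpha\psi}{\alpha\psi}-(1-\alpha)\psi$ for $\psi\in(0,1/\alpha)$. Hence
$$-\frac{dt}{d\psi}=1-\alpha+\frac{\alpha}{\alpha\psi(1-\alpha\psi)}\ge1.$$
At $\psi=1/4$ we have $t\ge\log3-1/4>0$, so $\psi(0)\ge1/4$. If $\alpha\ge1/2$, then $\psi<2$. Otherwise $\psi(0)/2\le\log\frac1{\alpha\psi(0)}$, so $\psi(0)\le\max\{1,2\log(1/\alpha)\}$. Since $\alpha\ge n^{-O(1)}$, we get $\psi(-L)\le\psi(0)+L=O(\log n)$.

For $|t|\le L$, the exponent in \eqref{eq:psi} is thus $O(\log n)$ in absolute value. This gives $\alpha\psi(1-\alpha\psi)\ge n^{-O(1)}$ and $|dt/d\psi|\le n^{O(1)}$. So in both settings the map $c_i\mapsto u_i$ is $n^{O(1)}$-Lipschitz, and it sends $c_i^*\triangleq\gamma w_i^*$ to $[\Kb_1\cb^*]_i$. A successful run has $\norm{\cb-\cb^*}\le\gamma\epsilon$. By \eqref{eq:unsat}, the projection in (C) preserves this bound. Since $\norm{\Kb_1}\le n$, the claim follows.
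\end{proof}

\subsection{Proof of Lemma \ref{L:round} in Setting (R)}
Write $\Kb_1=\Phib\Phib^\top$, where $\Phib\in\R^{n\times n}$ has rows $\boldsymbol\phi_i^\top$ of norm at most one. Let $\Jc$ be the complement of $\Ic$, and let $\Bb$ be the $\Jc\times\Jc$ block of $\gamma(\Kb_1+\gamma\Ib)^{-1}$. The Schur complement formula gives
$$\Bb^{-1}=\Ib+\Phib_{\Jc}(\Phib_{\Ic}^\top\Phib_{\Ic}+\gamma\Ib)^{-1}\Phib_{\Jc}^\top.$$
Put $l=\log^2n$ and $\Mb=p\Phib^\top\Phib+l\Ib$. Apply Lemma \ref{L:bern}, with $b=1/l$, to the matrices $(\mathbf 1\{i\in\Ic\}-p)\Mb^{-1/2}\boldsymbol\phi_i\boldsymbol\phi_i^\top\Mb^{-1/2}$. With probability $1-n^{-\omega(1)}$ we obtain $\Phib_{\Ic}^\top\Phib_{\Ic}+l\Ib\succeq\Mb/2$, and also $|\Ic|\le3pn$ by a Chernoff bound. Then
$$\Phib_{\Ic}^\top\Phib_{\Ic}+\gamma\Ib\succeq\tfrac12\min\{1,\gamma/l\}\,\Mb,$$
so $\kappa^{-1}\Ib\preceq\Bb\preceq\Ib$.

Each label vector in a round is within total variation $1/n$ of nominal, because the shift has norm at most $\rho/n$. Given $\yb$, the two runs are independent and identically distributed. By Jensen's inequality, both succeed with probability at least $(\pi_0-1/n)^2$. Also, $|t_1-t_2|\ge\rho/n^2$ with probability at least $1-2/n$. When all this happens, both trials pass. Since $\wb^*=(\Kb_1+\gamma\Ib)^{-1}\yb$ is linear in the labels,
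$$\norm{\zb-\gamma(\Kb_1+\gamma\Ib)^{-1}\rb}\le\frac{2\gamma\epsilon n^2}{\rho}\norm{\rb}\le\frac{\norm{\rb}}{2\kappa}.$$
The residual $\rb$ is supported on $\Jc$, and $\norm{\Ib-\Bb}\le1-1/\kappa$. Hence $\norm{\rb'}\le(1-\frac1{2\kappa})\norm{\rb}$, and the round is accepted.

\subsection{Proof of Lemma \ref{L:round} in Setting (C)}
In this proof we clip the second argument of $G$ to $[-L,L]$. Then $|G|\le V$, and $G(y,\cdot)$ is nonincreasing and $1$-Lipschitz. Every trial still satisfies $\cb=G(\yb,\ub/\gamma)$ entrywise. By Brouwer's theorem there is $\bar\cb\in[-V,V]^n$ with
$$\bar\cb=\E\,G(\yb,\bar\fb),\qquad\bar\fb\triangleq\Kb_1\bar\cb/\gamma,$$
where the expectation is over nominal labels. Put $\zetab(\yb)\triangleq G(\yb,\bar\fb)-\bar\cb$. For nominal labels its entries are independent and centered, so
\begin{equation}\label{eq:zeta}
\E\norm{\zetab(\yb)}_{\Kb_1}^2\le V^2n.
\end{equation}

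\emph{Step 1: each coefficient depends mostly on its own label.} Consider any trial with at most $n^{1/4}$ wrong rows, successful or not. Put $\fb=\Kb_1\cb/\gamma$ and $\eb=\cb-G(\yb,\fb)$. We have $|e_i|\le2V$ on wrong rows and $|e_i|\le n^{C_1}\epsilon/\gamma\le1/n$ on the others. So $\norm{\eb}_1\le3Vn^{1/4}$. Let $\db=G(\yb,\fb)-G(\yb,\bar\fb)$, so that $\cb-\bar\cb=\db+\zetab+\eb$. Monotonicity and the Lipschitz bound give
\begin{align*}
\norm{\db}^2\le-\db^\top(\fb-\bar\fb)&=-\gamma^{-1}\db^\top\Kb_1(\db+\zetab+\eb)\\
&\le\norm{\zetab+\eb}_{\Kb_1}^2/(4\gamma).
\end{align*}
Both $\norm{\eb}$ and $\norm{\eb}_{\Kb_1}$ are at most $\norm{\eb}_1$. Therefore
\begin{equation}\label{eq:local}
\norm{\cb-G(\yb,\bar\fb)}\le\gamma^{-1/2}\norm{\zetab(\yb)}_{\Kb_1}+6Vn^{1/4}.
\end{equation}
A trial with more than $n^{1/4}$ wrong rows passes with probability at most $e^{-\log^2n}$. So with probability $1-o(1)$, \eqref{eq:local} holds for all passing trials of the round.

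\emph{Step 2: averaging.} Define $\Gamma_i=\frac12\big(G(1,\bar f_i)-G(-1,\bar f_i)\big)$. It has the form $\frac12(\psi(t)+\psi(-t))$ with $|t|\le L$, so $1/8\le\Gamma_i\le V$. Let $\boldsymbol\Gamma=\mathrm{diag}(\Gamma_i)$, and let $\yb_1,\ldots,\yb_M$ be the first batch. Given the $\xi_i$, the vectors
$$\qb_k=G(\yb_k,\bar\fb)-\bar\cb-\boldsymbol\Gamma\bb$$
have independent centered entries of variance at most $V^2$. For every subset $P$ of the batch simultaneously,
$$\Big\lVert\sum_{k\in P}\qb_k\Big\rVert^2\le\sum_{k,k'=1}^M|\qb_k^\top\qb_{k'}|.$$
The right side has mean at most $V^2(Mn+M^2\sqrt n)\le2V^2Mn$. Thus the solver cannot bias the average by choosing which trials pass.

Each $\yb_k$ is marginally nominal, $M\le2\gamma$, and $M\le\sqrt n$. By \eqref{eq:zeta}, the right side of \eqref{eq:local} therefore has mean $O(V\sqrt{n/M})$. The same estimates hold for the second batch with $\bb=0$.

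In each batch the expected fraction of passing trials is at least $\pi_0$. So this fraction is at least $\pi_0/2$ with probability at least $\pi_0/2$. The batches are independent. By Markov's inequality, with probability at least $\pi_0^2/4-o(1)$,
$$\norm{\cb^+-\cb^0-\boldsymbol\Gamma\bb}\le V\sqrt{n/M}\,\log n\le Vp^2\sqrt n\log n.$$

\emph{Step 3: contraction.} For $i\notin\Ic$, \eqref{eq:tilt} gives $b_i=\rho p^{3/2}r_i$. Hence on this event
$$\norm{\rb'}\le\Big(1-\frac1{8V}+\frac{\sqrt p\log n}{\rho}\Big)\sqrt n\le\Big(1-\frac1{2\kappa}\Big)\norm{\rb}.$$
At most $pn$ entries of $\rb$ exceed $p^{-1/2}$ in absolute value, so $|\Ic|\le3pn$ with probability $1-o(1)$. This proves the lemma.

\subsection{Proof of Theorem \ref{T:reduction}}
There are $n^{\delta/4+o(1)}$ rounds in (R) and $n^{o(1)}$ rounds in (C). In both settings there are at most $n^{\delta+o(1)}$ trials, each costing $T+n^{7/4+o(1)}$. The vector $\sv$ has at most $pn^{1+o(1)}$ nonzero entries, so $\Kb_1\sv$ costs $n^{2-\delta/4+o(1)}$. Since $\delta\le1/8$, the time bound follows.

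Let $\varepsilon_i$ be the probability that a trial on nominal labels passes while row $i$ is wrong. The random test gives $\sum_i\varepsilon_i\le n^{1/4}+ne^{-\log^2n}$. Define
$$\Ec(\Xb)=\{i:\varepsilon_i>n^{-1/2}\}.$$
Then $|\Ec(\Xb)|\le2n^{3/4}$. Lemma \ref{L:response} gives $\varepsilon_i\le1-\Pi(\Xb)$, which proves part 3.

Conditionally on earlier rounds, the labels of each trial are within total variation $1/n$ of nominal. So for $i\notin\Ec(\Xb)$, row $i$ is wrong in some passing trial with probability at most $n^{\delta+o(1)}\cdot2n^{-1/2}\le n^{-1/4}$. The algorithm maintains
$$\vb=\sum_k\beta_k\cb_k+\sv+\rb,\qquad\widehat\ub=\sum_k\beta_k\ub_k,$$
where the sums run over the passing trials of accepted rounds. Since $|\beta_k|\le n^2\norm{\vb}/\rho$, we have $\sum_k|\beta_k|\le n^3\norm{\vb}$. If row $i$ is wrong in no passing trial, its output error is at most $(n^{C_1+3}+\sqrt n)\epsilon\norm{\vb}$. This proves part 1.

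Finally, $\lceil2\kappa\log(1/\epsilon)\rceil$ accepted rounds suffice. Part 2 follows from Lemma \ref{L:round} and a Chernoff bound.

\subsection{Proofs of Proposition \ref{P:upper} and Corollary \ref{C:equiv}}
Let $\ell^*$ be the convex conjugate of $\ell$ in its second argument, and put $\chi_i(w)=\frac1{\lambda n}\ell^*(y_i,-\lambda nw)+\frac\mu2w^2$. Since $\ell''\le1$, each $\chi_i$ is $\gamma$-strongly convex. Equation \eqref{eq:opt} is the optimality condition for minimizing
\begin{equation}\label{eq:dual}
\sum_i\chi_i(w_i)+\tfrac12\wb^\top\Kb_1\wb.
\end{equation}
Let $\Zb$ have entries $\phi(\xb_i,\omega_s)/\sqrt m$, with $m=O((1+n/\gamma)\log n)$ independent features. Conjugate by $(\Kb_1+\gamma\Ib)^{-1/2}$ and apply Lemma \ref{L:bern} with $b=2n/(\gamma m)$. With probability at least $1-n^{-2}$,
$$\pm(\Zb\Zb^\top-\Kb_1)\preceq\tfrac14(\Kb_1+\gamma\Ib)\preceq\tfrac13\Mb,$$
where now $\Mb\triangleq\Zb\Zb^\top+\gamma\Ib$. Starting from $\wb_0=0$, let $\wb_{t+1}$ minimize
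$$\sum_i\chi_i(w_i)+\wb^\top\Kb_1\wb_t+\tfrac12\norm{\Zb^\top(\wb-\wb_t)}^2.$$
Put $\Delta_t=\wb_t-\wb^*$. Subtracting the two optimality conditions and taking the inner product with $\Delta_{t+1}$ gives
$$\norm{\Delta_{t+1}}_{\Mb}^2\le\Delta_{t+1}^\top(\Zb\Zb^\top-\Kb_1)\Delta_t.$$
Hence $\norm{\Delta_{t+1}}_{\Mb}\le\frac13\norm{\Delta_t}_{\Mb}$. Except with probability $n^{-\omega(1)}$ we have $\norm{\wb^*}\le n^{O(1)}$, so $O(\log(n/\epsilon))$ steps suffice. By strong convexity and contraction, errors of size $\epsilon n^{-O(1)}$ in each step are harmless.

Since $\norm{\Zb\Zb^\top}\le2n$, the accelerated proximal gradient method \cite{nesterov} solves each subproblem in $O(\sqrt{1+n/\gamma}\,\log(n/\epsilon))$ iterations. Each iteration costs $mn^{1+o(1)}$. This proves the proposition.

For $\gamma\ge n^{1/3+\theta}$ the additional time is subquadratic, which gives one direction of the corollary. The other direction is Theorem \ref{T:reduction} with $\delta\le\eta/2$, where $\Ec(\Xb)$ is empty. In both directions, entrywise medians of $O(\log n)$ repetitions make all products accurate simultaneously.

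\subsection{Proof of Theorem \ref{T:main}}
Suppose that a solver runs in time $O(n^{2-\eta})$ and succeeds with probability at least $\pi_0$. Put $\delta=\min\{\theta,1/8,\eta/2\}$. We solve a worst-case search problem on $n_0\times n_0$ pairs, using $n=\lceil n_0^{1/(1-\delta/16)}\rceil$ samples.

Our algorithm verifies any solution that it reports, so a constant success probability suffices. It first draws the base points. With probability at least $\pi_0/2$ they satisfy $\E\,\Pi(\Xb)\ge\pi_0/2$, and we condition on such base points.

Let $\vartheta=\theta/(1+\theta)$, so that $\log n\le d^{1-\vartheta}$. Let $N$ be the largest power of two not exceeding $d^{\vartheta/2}$.

\emph{Step 1: the worst-case problem.} Let $\Lc$ and $\Rc$ be disjoint sets of $n_0$ items each. A \emph{table} is a function $\Lc\times\Rc\to[-1,1]$ of the form $\mathsf t(i,\mathsf b(j))$ or $\mathsf t(\mathsf b(i),j)$. Here $\mathsf b$ takes values in $\{1,\ldots,N\}$, and $\mathsf t,\mathsf b$ are computable in time $n^{o(1)}$. We are given a $\{0,1\}$-valued function
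\begin{equation}\label{eq:Q}
Q(i,j)=\sum_e\beta_e\prod_{l=1}^qQ_{e,l}(i,j),\qquad q\le\frac{c\log n}{\log N},
\end{equation}
with $n^{o(1)}$ terms, $|\beta_e|\le1$, tables $Q_{e,l}$, and a constant $c$. We seek a pair with $Q(i,j)=1$. Note that $2^q=n^{o(1)}$ and $d^q\le n^{3c/\vartheta}$.

OV in dimension $(c-1)\log_2n_0$ has this form with one term. Cut the coordinates into blocks of at most $\log_2N$ bits, and let the $l$-th table indicate orthogonality on block $l$.

Max-3-SAT on $2\log_2n_0$ variables has this form with $c=3$. Let $\Lc$ and $\Rc$ be the assignments to the two halves of the variables. Cut each half into blocks of at most $\log_2N$ variables. Every clause has at most one variable in one of the halves. Assign the clause to the block of that variable, or to any block of that half if there is no such variable. The number $S_l(i,j)$ of satisfied clauses assigned to block $l$ then depends only on that block and on the opposite half. Let $P=O(\log^3n)$ exceed the number of clauses. For each target $t\in\{0,\ldots,P-1\}$,
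$$\mathbf 1\Big\{\sum_lS_l=t\Big\}=\frac1P\,\mathrm{Re}\sum_{k=0}^{P-1}e^{-2\pi\mathrm ikt/P}\prod_le^{2\pi\mathrm ikS_l/P}.$$
Expanding each factor into a cosine and a sine gives \eqref{eq:Q} with $P2^q$ terms. We try every $t$.

It now suffices to solve \eqref{eq:Q} in time $n^{2-\delta/4+o(1)}\le n_0^{2-\delta/8+o(1)}$, with $C$ depending only on $c,\theta,A$. For part 1, choose $c$ so that OV has no $O(n_0^{2-\delta/9})$ algorithm. For part 2, take $c=3$.

\emph{Step 2: encoding by the kernel.} Put $d_0=qN\le d^{1-\vartheta/2}$. For each term $e$, give every item a vector in $\R^{d_0}$ made of $q$ blocks. Suppose that $Q_{e,l}=\mathsf t(i,\mathsf b(j))$. Block $l$ of item $j$ is $d^{-1/2}$ times the standard basis vector with index $\mathsf b(j)$. Block $l$ of item $i$ has entries $\sqrt d\,\mathrm{arsinh}(\mathsf t(i,b)/d)$ for $b=1,\ldots,N$. For the other type of table, exchange the roles.

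All entries are at most $d^{-1/2}$ in absolute value, and the two blocks have inner product $\mathrm{arsinh}(Q_{e,l}(i,j)/d)$. For $s\in\{\pm1\}^q$ and $o=(e,s)$, let $\zb_i^o$ be the vector of $i\in\Lc$. Let $\zb_j^o$ be the vector of $j\in\Rc$ with block $l$ multiplied by $s_l$. The following sum factors into hyperbolic sines:
\begin{equation}\label{eq:polar}
2^{-q}\sum_s\Big(\prod_ls_l\Big)e^{\langle\zb_i^o,\zb_j^o\rangle}=d^{-q}\prod_lQ_{e,l}(i,j).
\end{equation}
With $\alpha_i^o=e^{\norm{\zb_i^o}^2/2}\le2$, we obtain
\begin{equation}\label{eq:encode}
Q(i,j)=\sum_o\beta'_o\,\alpha_i^o\alpha_j^o\,k_1(\zb_i^o,\zb_j^o).
\end{equation}
This sum has $n^{o(1)}$ terms, and $\sum_o|\beta'_o|\le n^{1+3c/\vartheta}$.

\emph{Step 3: extrapolation.} Put $\Delta=(\sigma/d)^3$ and $R=\lceil C_2\log n/\log d\rceil$, where $C_2\ge3c/\vartheta$ is a constant fixed below. Then $q\le R\le d$. Let $\Lambda_0,\ldots,\Lambda_{R-1}$ be the Lagrange weights that evaluate at $t=1$ a polynomial given at $t=0,\Delta,\ldots,(R-1)\Delta$. Each satisfies $|\Lambda_k|\le\Delta^{1-R}$, so $\sum_k|\Lambda_k|\le\Delta^{-R}$.

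Let $\varphi$ be the RKHS feature map of the Gaussian kernel on $\R^{d_0}$. Fix $\xb,\zb$ and put $r=\norm{\zb-\xb}$. Differentiating $e^{-r^2(t-t')^2/2}$ shows that the $R$-th derivative of $t\mapsto\varphi(\xb+t(\zb-\xb))$ has squared norm $(2R-1)!!\,r^{2R}\le2^RR!\,r^{2R}$. Apply the Lagrange remainder formula to the inner product of this curve with an arbitrary unit vector. Since $R!\ge(R/e)^R$, we get
\begin{equation}\label{eq:extrap}
\Big\lVert\varphi(\zb)-\sum_k\Lambda_k\varphi\big(\xb+k\Delta(\zb-\xb)\big)\Big\rVert\le\Big(\frac{2er^2}R\Big)^{R/2}.
\end{equation}

\emph{Step 4: planting without changing the distribution.} Let $J$ be the $d_0$ coordinates on which the base points have the least total energy, and put $r_0^2=A(\log n)d_0/d\le d$. Then $r_0^2$ bounds each of $\frac1n\sum_i\norm{\ab_{i,J}}^2$, $\sigma^2d_0$ and $\norm{\zb_i^o}^2$.

Place the $2n_0$ items in distinct uniformly random rows, and let $S$ be the set of these rows. For each item, draw once a smoothed point for its row. Write $\ab$ and $\xb$ for the $J$-parts of its base point and smoothed point. Call the item \emph{active} if $\norm{\ab}\le3r_0$, $\norm{\xb-\ab}\le3r_0$, and an independent coin of bias $1/4$ shows heads. By Markov's inequality, any two given items are both active with probability at least $\frac59\cdot\frac1{16}$.

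Fix the placement, an item, one of its vectors $\zb$, and $t=k\Delta$ with $k<R$. Put $\xb'=\xb+t(\zb-\xb)$, and let $\nu$ be the density of $\mathcal N(\ab,\sigma^2\Ib)$. If the item is active, then $\norm{\zb-\xb}\le7r_0$. Since $t\le\sigma^2/d^2$,
$$\frac{\nu(\xb)}{(1-t)^{d_0}\nu(\xb')}\le\exp\Big(2td_0+\frac{46\,tr_0^2}{\sigma^2}\Big)\le e^{48/d}\le2.$$
So the sub-probability density $\nu'$ of $\xb'$ on the event of being active satisfies $\nu'\le\nu/2$.

Define the item's \emph{$(o,k)$-point} as follows. If the item is active, its $J$-part is $\xb'$, formed with $\zb=\zb^o$ and $t=k\Delta$. Otherwise its $J$-part is a fresh sample from the density proportional to $\nu-\nu'$, obtained by rejection sampling from $\nu$. In both cases its other coordinates are those drawn initially. Given the placement, this point has \emph{exactly} the smoothed law of its row, independently across items.

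For each triple $(o,k,k')$, fill $S$ with the $(o,k)$-points of $\Lc$ and the $(o,k')$-points of $\Rc$. Fill the other rows with fresh smoothed points, and call the gram matrix $\Kb_1^{o,k,k'}$. Let $\vb^o$ have entry $\alpha_j^o$ in the row of each active $j\in\Rc$, and zeros elsewhere. For an active $i\in\Lc$ placed in row $\iota(i)$, define
\begin{align*}
Y_i&=\sum_{o,k,k'}\beta'_o\,\alpha_i^o\Lambda_k\Lambda_{k'}\big[\Kb_1^{o,k,k'}\vb^o\big]_{\iota(i)},\\
Y_i^*&=\sum_{j\in\Rc\text{ active}}\omega_{ij}\,Q(i,j).
\end{align*}
Here $\omega_{ij}\in(0,1]$ is the Gaussian kernel between the coordinates of the two items outside $J$. It is the same for all triples. Note that $Y_i$ does not depend on the rows outside $S$.

For active items, $R\ge q$ gives
$$\frac{2er^2}R\le\frac{98eAN\log n}d\le d^{-\vartheta/3}.$$
So \eqref{eq:extrap} is at most $n^{-\vartheta C_2/6}$. The Gaussian kernel factors over $J$ and its complement. Applying \eqref{eq:extrap} to both arguments in \eqref{eq:encode} therefore gives
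\begin{equation}\label{eq:score}
|Y_i-Y_i^*|\le12\,n^{2+3c/\vartheta-\vartheta C_2/6}\le n^{-8A}/8
\end{equation}
for a suitable $C_2=C_2(c,\theta,A)$.

\emph{Step 5: computing the products.} For each triple, run Algorithm \ref{alg} on $\vb^o$ for $\lceil\log^2n\rceil$ independent fillings of the rows outside $S$. Keep the first output that differs from $\bot$. There are $n^{o(1)}$ runs, so the total time is $n^{2-\delta/4+o(1)}$. In every run, $\Xb$ has the smoothed law conditionally on the placement. In particular, $\Xb$ is independent of the placement.

We first show that every triple produces an output. Let $\Pi=\sum_U\Pi_U$ be the orthogonal (Hoeffding) decomposition of $\Pi(\Xb)$ over subsets $U$ of the independent rows. Then
$$\mathrm{Var}\big(\E[\Pi\mid\Xb_S]\big)=\sum_{\emptyset\ne U\subseteq S}\E\,\Pi_U^2.$$
A nonempty $U$ lies in the random set $S$ with probability at most $|S|/n\le2n^{-\delta/16}$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all triples satisfy $\E[\Pi\mid\Xb_S]\ge\pi_0/4$. Each filling then has $\Pi(\Xb)\ge\pi_0/8$ with probability at least $\pi_0/8$. By part 2 of Theorem \ref{T:reduction}, every triple produces an output with probability $1-o(1)$.

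Call $i\in\Lc$ \emph{spoiled} if some run returns an entry in row $\iota(i)$ that violates the bound in part 1 of Theorem \ref{T:reduction}. In each run, $\iota(i)$ is uniform and independent of $\Xb$. So it lies in $\Ec(\Xb)$ with probability at most $2n^{-1/4}$. Each item is therefore spoiled with probability at most $n^{-1/4+o(1)}$. With probability $1-o(1)$, at most $n^{4/5}$ items are spoiled.

For an active unspoiled item, the computed value $\widehat Y_i$ satisfies
$$|\widehat Y_i-Y_i|\le4\,n^{3/2+3c/\vartheta+C_0}(d/\sigma)^{6R}\,\epsilon.$$
We have $R\le(C_2+1)\log n/\log d$ and $(d/\sigma)^{\log n/\log d}\ge n$. So this error is at most $n^{-8A}/8$ when \eqref{eq:eps} holds with
$$C=6(C_2+1)+C_0+3c/\vartheta+8A+2.$$

\emph{Step 6: finding a solution.} Flag each active $i\in\Lc$ with $\widehat Y_i\ge n^{-8A}/2$. By \eqref{eq:score}, a flagged unspoiled item has $Y_i^*>0$, so it belongs to a solution.

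Conversely, suppose that $Q(i,j)=1$. With probability $1-o(1)$, the initial points of $i$ and $j$ are within distance $4\sqrt{A\log n}$, which gives $\omega_{ij}\ge n^{-8A}$. All terms of $Y_i^*$ are nonnegative. So with probability at least $5/144-o(1)$, both items are active, and $i$ is unspoiled and flagged.

Test up to $\lceil n^{4/5}\rceil+1$ flagged items against all of $\Rc$, in time $n^{9/5+o(1)}$. This finds a solution with constant probability, and the proof is complete.

\subsection{Proof of Corollary \ref{C:radial}}
Theorem \ref{T:reduction} holds for every bounded kernel, so only the encoding and its error estimate change. For OV there is one term, and the tables are $\{0,1\}$-valued. In Step 2, use $\sigma$ times the basis vector and $\sigma$ times the table entries as the blocks. Take $\alpha_i^o=1$ and $\beta'_o=2^{-q}\prod_ls_l$. In Step 4, take $r_0^2=A\sigma^2d_0$. It still bounds the three quantities listed there, so the planting is unchanged.

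Let $D_{ij}$ be the squared distance between two items outside $J$. Apply the computation behind \eqref{eq:polar} for each $\tau$. The signed sum of kernel values at the target points becomes $\omega_{ij}Q(i,j)$, where now
$$\omega_{ij}=\int e^{-\tau(\norm{\zb_i}^2+\norm{\zb_j}^2+D_{ij})/2}\sinh(\tau\sigma^2)^q\,d\varpi(\tau)>0.$$
Restrict the integral to a compact interval of positive mass. Since $\sigma\ge d^{-A}$, we get $\omega_{ij}\ge n^{-C_3}$ whenever $D_{ij}\le16A\log n$, with $C_3=C_3(c,\theta,A,\varpi)$. This bound replaces $n^{-8A}$.

At scale $\tau$, the bound \eqref{eq:extrap} is $\epsilon_\tau=(2e\tau r^2/R)^{R/2}$ with $r=7r_0$. So the error in one kernel value is at most
$$\int(2\epsilon_\tau+\epsilon_\tau^2)\,e^{-\tau D_{ij}/2}\,d\varpi(\tau).$$
The variable $D_{ij}/(2\sigma^2)$ stochastically dominates a chi-square variable with $d-d_0$ degrees of freedom. Since $d/\log n\to\infty$, all pairs satisfy $D_{ij}\ge\sigma^2d$ with probability $1-o(1)$. Then
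$$\sup_\tau\epsilon_\tau e^{-\tau D_{ij}/4}=\Big(\frac{4r^2}{D_{ij}}\Big)^{R/2}\le\Big(\frac{196Ad_0}{d}\Big)^{R/2},$$
which is at most $n^{-\vartheta C_2/6}$ as before. The rest of the proof is unchanged.

\subsection{Proof of Proposition \ref{P:low}}
Write $k_1(\xb,\xb')=e^{-(\norm{\xb}^2+\norm{\xb'}^2)/2}e^{\langle\xb,\xb'\rangle}$, and truncate the last factor below degree $q$. The error in each entry is at most $(e(\log n)^{1-\theta}/q)^q$. For any constant $C'$, this is at most $n^{-C'}$ for some $q=\Theta(\log n/\log\log n)$. The truncated matrix is $\Zb\Zb^\top$, where $\Zb$ has at most $\binom{d+q}q\le(e(d+q)/q)^q=n^{o(1)}$ columns.

By strong convexity, this substitution moves the minimizer of \eqref{eq:dual} by at most $\norm{\Kb_1-\Zb\Zb^\top}\norm{\wb^*}/\gamma\le n^{O(1)-C'}$. The Fenchel dual of the new problem is
$$\min_{\vb}\ \sum_i\chi_i^*(-[\Zb\vb]_i)+\tfrac12\norm{\vb}^2.$$
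It has $n^{o(1)}$ variables, and it is $1$-strongly convex and $n^{O(1)}$-smooth. The ellipsoid method solves it to any inverse-polynomial accuracy in time $n^{1+o(1)}$. We then set $w_i=(\chi_i^*)'(-[\Zb\vb]_i)$.

\subsection{Proof of Remark \ref{R:unsat}}
In the first case $h_i=\tanh(f^\circ(\xb_i)/2)$, where $f^\circ$ has RKHS norm $B=O(1)$. The RKHS gradient of the empirical loss at $f^\circ$ is an average of independent centered terms of norm at most one. By $\lambda$-strong convexity, the fitted function has expected RKHS norm at most $2B+1/(\lambda\sqrt n)=O(1)$. This norm bounds $\norm{\Kb_1\wb^*}_\infty$.

In the second case, note that $\psi(0)\yb/\gamma$ minimizes the first term of \eqref{eq:dual}. Hence
$$\norm{\Kb_1\wb^*}_\infty\le\norm{\wb^*}_{\Kb_1}\le\psi(0)\norm{\yb}_{\Kb_1}/\gamma.$$
The right side has mean $O(\sqrt n\log n/\gamma)=o(1)$. Markov's inequality finishes both cases.

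\begin{thebibliography}{99}
\bibitem{rfn} T.-J. Chang and S. Shahrampour, ``RFN: A random-feature based Newton method for empirical risk minimization in reproducing kernel Hilbert spaces,'' arXiv:2002.04753.
\bibitem{bis} A. Backurs, P. Indyk, and L. Schmidt, ``On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks,'' in \emph{NeurIPS}, 2017.
\bibitem{rr} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{NeurIPS}, 2007.
\bibitem{acw} H. Avron, K. L. Clarkson, and D. P. Woodruff, ``Faster kernel ridge regression using sketching and preconditioning,'' \emph{SIAM J. Matrix Anal. Appl.}, 2017.
\bibitem{drp} L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu, ``Recovering the optimal solution by dual random projection,'' in \emph{COLT}, 2013.
\bibitem{rudi} A. Rudi and L. Rosasco, ``Generalization properties of learning with random features,'' in \emph{NeurIPS}, 2017.
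\bibitem{mbr} U. Marteau-Ferey, F. Bach, and A. Rudi, ``Globally convergent Newton methods for ill-conditioned generalized self-concordant losses,'' in \emph{NeurIPS}, 2019.
\bibitem{acss} J. Alman, T. Chu, A. Schild, and Z. Song, ``Algorithms and hardness for linear algebra on geometric graphs,'' in \emph{FOCS}, 2020.
\bibitem{aa} A. Aggarwal and J. Alman, ``Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation,'' in \emph{CCC}, 2022.
\bibitem{as} J. Alman and Z. Song, ``Fast attention requires bounded entries,'' in \emph{NeurIPS}, 2023.
\bibitem{ssx} R. Shah, S. Silwal, and H. Xu, ``Even faster kernel matrix linear algebra via density estimation,'' arXiv:2510.02540.
\bibitem{hav} L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone, ``Efficiently approximating attention is hard,'' arXiv:2609.37261.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour, and O. Shamir, ``On the complexity of learning with kernels,'' in \emph{COLT}, 2015.
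\bibitem{lipton} R. J. Lipton, ``New directions in testing,'' in \emph{Distributed Computing and Cryptography}, 1991.
\bibitem{boson} S. Aaronson and A. Arkhipov, ``The computational complexity of linear optics,'' in \emph{STOC}, 2011.
\bibitem{brsv} M. Ball, A. Rosen, M. Sabin, and P. N. Vasudevan, ``Average-case fine-grained hardness,'' in \emph{STOC}, 2017.
\bibitem{blr} M. Blum, M. Luby, and R. Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. Syst. Sci.}, 1993.
\bibitem{hs} S. Hirahara and N. Shimizu, ``Hardness self-amplification: Simplified, optimized, and unified,'' in \emph{STOC}, 2023.
\bibitem{st} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, 2004.
\bibitem{ip} R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, 2001.
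\bibitem{williams} R. Williams, ``A new algorithm for optimal 2-constraint satisfaction and its implications,'' \emph{Theor. Comput. Sci.}, 2005.
\bibitem{lvw} A. Lincoln, V. Vassilevska Williams, and R. Williams, ``Tight hardness for shortest cycles and paths in sparse graphs,'' in \emph{SODA}, 2018.
\bibitem{gs} L. Greengard and J. Strain, ``The fast Gauss transform,'' \emph{SIAM J. Sci. Stat. Comput.}, 1991.
\bibitem{tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{nesterov} Y. Nesterov, ``Gradient methods for minimizing composite functions,'' \emph{Math. Program.}, 2013.
\end{thebibliography}

\end{document}
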